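# The Price of Transmission Point Selection in Noncoherent Joint Transmission Under Pairwise Leakage Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—Joint transmission (JT) designs save fronthaul by switching off links between transmission points (TPs) and user equipment (UEs). The limits of such selection are studied for the noncoherent JT problem of Servetnyk and Fung, which maximizes total received power under per-TP power limits and one leakage limit for each ordered pair of UEs. The price of selection is the ratio of the unrestricted optimum to the optimum with $L$ active links. For $Q$ TPs, $I$ UEs and $M$ transmit antennas in total, its worst case over channels and power limits is shown to have order

$$1+\frac{Q+I\min\{Q,\ I,\ \max\{M^{1/2},(ML)^{1/3}\}\}}{L}.$$

The upper bound holds for all parameters, and the lower bound assumes that $I$ is at most polynomial in $Q$. For $L\ge M$, the additive loss is bounded in closed form, with equality for infinitely many networks. In planar networks with path loss exponent $\eta>2$, the minimum above becomes $\min\{Q,L^{2/(\eta+2)}\}$ for the worst placement. This last result needs a regularity condition on the fading, and is tight up to a polynomial in the regularity parameter and the logarithm of the distance range. Rayleigh fading meets the condition with high probability when there are enough UEs.

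**Index Terms**—Cell-free cooperative MIMO, fronthaul, leakage interference, lower bounds, noncoherent joint transmission, transmission point selection.

## I. INTRODUCTION

In a cell-free network, a TP can serve a UE only after receiving that UE's data over the fronthaul. Precoders are therefore designed together with the set of active TP–UE links. [1] formulated this task for noncoherent JT as the maximization of received power minus a sparsity penalty, with the leakage between every two UEs kept below a threshold. A convex relaxation was solved by consensus-based dual decomposition and compared with a centralized solver. Such a comparison leaves open how much is lost by selection itself, and hence how far any better algorithm could go.

[2] and [3] developed other sparsity-promoting methods for cluster design. Structural results for related formulations suggest that selection is cheap. [4] showed that, in power minimization under rate targets, a UE needs several noncoherent transmitters only if a power constraint is active. [5] showed that $Q+I-1$ links suffice in a joint spectrum and power allocation problem. [6] analyzed cluster size in Poisson networks, and [7] bounded degrees of freedom when each message reaches a limited number of transmitters. None of these works imposes the $I(I-1)$ pairwise constraints of [1].

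With those constraints, the standard linear programming (LP) vertex argument bounds the price of selection by $\lceil\min\{QI,\,Q+I(I-1)\}/L\rceil$. No sharper bound for this problem appears to be known. Generic sparsification results, such as the approximate Carathéodory bounds in [8], do not use its special feature: a beam that leaks strongly to a UE could instead be used to serve that UE. The contributions of this work are as follows.

- The worst-case price is determined within constant factors when $I$ is at most polynomial in $Q$. In this range, retaining any fixed fraction of the optimum requires $\Omega(Q+I\min\{Q,I\})$ links in the worst case, whatever algorithm is used.
- If each TP has $n_T$ antennas and keeps its $\beta n_T$ strongest links, $\beta\ge1$, the power lost is at most $(\sqrt\beta-\sqrt{\beta-1})^2$ times the total leakage. The network-wide version of this bound is attained exactly for infinitely many $\beta$.
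- Under planar path loss and regular fading, the threshold for the worst placement falls to $Q+I\min\{Q,I^{2/\eta}\}$ links, up to the factors in Theorem 4.

Table I compares the bounds in a representative case.

**Table I.** Price of selection for $Q=I$, fixed $n_T$ and $L=cI$, where $1\le c\le I$ is the average cluster size.

| Setting | Price | Status |
|---|---|---|
| Any channels, vertex argument | $O(I/c)$ | Upper bound |
| Any channels, Theorem 3 | $\Theta((I/c)^{2/3})$ | Tight in the worst case |
| Planar, regular fading, Theorem 4 | $1+(I^2/c^{\eta})^{1/(\eta+2)}$ | Tight in the worst case up to the stated factors |

Sections II and III give the model and the problem. Sections IV and V treat arbitrary channels, Section VI treats planar networks, and Section VII concludes. All proofs are in the Appendices.

*Notations:* For a matrix, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_*$ is the nuclear norm. The semidefinite order is written $\preceq$, the identity matrix is $\mathbf I$, and $\mathbf e_a$ is the $a$th unit vector.

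## II. SYSTEM MODEL

The model is that of [1]. The TPs $\mathcal Q=\{1,\dots,Q\}$ have $n_T$ antennas each, so that $M=Qn_T$. The UEs $\mathcal I=\{1,\dots,I\}$, $I\ge2$, have $n_R$ antennas each. The channel and the precoder from TP $q$ to UE $i$ are $\mathbf H_i^q\in\mathbb C^{n_R\times n_T}$ and $\mathbf F_i^q\in\mathbb C^{n_T\times B}$, where $B$ is the number of streams.

A collection of precoders is called a *design*. Link $(q,i)$ is *active* if $\mathbf F_i^q\ne\mathbf 0$, and its *value* is $v_i^q=\|\mathbf H_i^q\mathbf F_i^q\|^2$. The value of a set of links is the sum of their values. Power is measured in units of the leakage threshold, so $I_{th}=1$.

## III. PROBLEM FORMULATION

### A. Design With a Link Budget

Given power limits $P^q\ge0$, the problem of [1] without its penalty is

$$\max_{\mathbf F}\ \sum_{q,i}v_i^q\quad\text{s.t.}\quad\sum_q\|\mathbf H_j^q\mathbf F_i^q\|^2\le1\ \ (i\ne j),\qquad\sum_i\|\mathbf F_i^q\|^2\le P^q\ \ (q\in\mathcal Q).\tag{1}$$

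Denote its optimum by $V^\star$. For an integer $L\ge1$, let $V_L$ be the optimum over designs with at most $L$ active links. Both maxima exist by compactness.

For $n_T=1$, the penalty in [1] is $\alpha$ times the number of active links, so the penalized optimum is $\max_{L\ge0}(V_L-\alpha L)$, with $V_0=0$. For every $n_T$, a method that returns a feasible design with $L$ links obtains at most $V_L$. This holds for centralized and distributed methods, under any penalty or additional fronthaul constraint.

### B. Price of Selection

The worst-case price of selection is

$$\rho=\sup\ V^\star/V_L,$$

where the supremum is over all channels and power limits with $V^\star>0$, for fixed $Q,I,n_T,n_R,B,L$.

## IV. ADDITIVE LOSS OF SELECTION

For $\beta\ge1$, define

$$\theta(\beta)=\big(\sqrt\beta-\sqrt{\beta-1}\big)^2\le\frac1{4\beta-3}.$$

For a design and a nonempty set $\mathcal Q'$ of TPs, the total leakage that these TPs cause is

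$$D(\mathcal Q')=\sum_{q\in\mathcal Q'}\sum_{i\ne j}\|\mathbf H_j^q\mathbf F_i^q\|^2.$$

**Theorem 1.** *Additive loss*

*(a) In any feasible design, keep only the $L'$ links of largest value among those of $\mathcal Q'$, where $\beta=L'/(n_T|\mathcal Q'|)\ge1$. The value lost is at most $\theta(\beta)D(\mathcal Q')$. In particular, for $L\ge M$,*

$$V^\star-V_L\le\theta(L/M)\,I(I-1).\tag{2}$$

*(b) For every prime power $m$, equality holds in (2) for arbitrarily large single-antenna networks with $L/M=m^2/(2m-1)$.*

See Appendix B for the proof.

With $\mathcal Q'$ a single TP, part (a) gives a pruning rule that needs no message exchange. It can follow any method that produces a feasible design. For example, a four-antenna TP that keeps eight links gives up at most $\theta(2)<0.172$ times the leakage it was causing, whatever the size of the network.

## V. WORST-CASE PRICE OF SELECTION

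Theorem 1 controls the relative loss when $V_L$ is large. The next theorem covers the opposite case and is the main technical step. If $V_L$ is small, few UEs can be reached strongly, so few UEs can be strong victims. The network then behaves as if it had about $IV_L$ leakage constraints instead of $I(I-1)$.

**Theorem 2.** *Networks with small selected optimum*

*If $0<V_L\le L/12$, then*

$$\frac{V^\star}{V_L}\le12+\frac{22Q+20I+81\,IV_L}{L}.$$

To state the main result, define

$$\kappa=\min\big\{Q,\ I,\ \max\{M^{1/2},(ML)^{1/3}\}\big\},\qquad\Phi=1+\frac{Q+I\kappa}{L}.$$

**Theorem 3.** *Price of selection*

*(a) For all parameters, $\rho\le101\,\Phi$.*

*(b) If $I\le Q^\delta$ with $\delta\ge1$, then $\rho\ge\Phi/(322\,\delta)$.*

Theorems 2 and 3 are proven in Appendices C and D, respectively.

Fix $\delta$ and suppose $\rho=O(1)$. Part (b) forces $L=\Omega(Q+I\kappa)$. Either $\kappa=\min\{Q,I\}$, or $\kappa\ge(ML)^{1/3}$ and hence $L^2=\Omega(I^3Q)$. In both cases,

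$$L=\Omega(Q+I\min\{Q,I\}).$$

This order of links already suffices for the exact optimum, by the vertex argument. In the worst case, any fixed fraction of the optimum therefore costs the same order of links as all of it.

At smaller budgets, the vertex bound is polynomially loose. For $Q=I$ and $L=cI$ with $1\le c\le I/n_T$, the price is $\Theta(n_T^{1/3}(I/c)^{2/3})$.

## VI. EXTENSION TO PLANAR NETWORKS

The channels used for Theorem 3(b) ignore geometry. Path loss is now imposed, with arbitrary node positions.

**Assumption 1.** *TPs and UEs are points in the plane, and*

$$\mathbf H_i^q=d(q,i)^{-\eta/2}\mathbf G_i^q,\qquad1\le d(q,i)<2^h,$$

*where $d$ is the Euclidean distance, $\eta>2$, and $h$ is a positive integer. Several UEs, or several TPs, may share a location.*

For an integer $k\ge2$, let $\mathcal N_j$ consist of UE $j$ and its $k-1$ nearest other UEs, with ties broken by index.

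**Assumption 2.** *$I\ge2k$, and for all $q,i,j$,*

$$\mathbf G_j^{qH}\mathbf G_j^q\ \preceq\ \mathbf I\ \preceq\sum_{l\in\mathcal N_j\setminus\{i\}}\mathbf G_l^{qH}\mathbf G_l^q.$$

Assumption 2 says that no beam can avoid a whole neighborhood of UEs. For single-antenna TPs without fading, its inequalities hold with $k=2$. For Rayleigh fading, $k=O(n_T+\log(QI/\varepsilon))$ suffices with probability $1-\varepsilon$.

**Proposition 1.** *Fix the positions, and let the fading entries be independent $\mathcal{CN}(0,1)$ variables. Let $0<\varepsilon<1$ and $t=\sqrt{2\ln(2QI^2/\varepsilon)}$. If*

$$1+(6\sqrt{n_T}+3t)^2\le k\le I/2,$$

*then Assumption 2 holds with probability at least $1-\varepsilon$, after a common deterministic factor is moved from the fading matrices into the power limits.*

Define

$$\Psi=1+\frac{Q+I\min\{Q,L^{2/(\eta+2)}\}}{L}.$$

**Theorem 4.** *Price of selection under path loss*

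*There is a constant $C_\eta$, depending only on $\eta$, with the following properties.*

*(a) Under Assumptions 1 and 2, $V^\star\le C_\eta k^2h\,\Psi\,V_L$.*

*(b) For all parameters with $I\ge2k$, there are positions and power limits, with all TP–UE distances in $[1,5\sqrt Q)$, such that*

$$V^\star/V_L\ge\Psi/(C_\eta k^3)$$

*for every fading realization satisfying Assumption 2.*

Theorem 4 and Proposition 1 are proven in Appendices E and F, respectively.

Notice that $\Psi=O(1)$ exactly when $L=\Omega(Q+I\min\{Q,I^{2/\eta}\})$. For $Q=I$, the critical average cluster size is thus $I^{2/\eta}$, up to powers of $k$ and $h$. At the exponent $\eta=3.76$ used in [1], this is about $I^{0.53}$, compared with order $I$ for arbitrary channels.

## VII. CONCLUSION

The worst-case price of TP selection in (1) has been determined within constant factors when $I$ is at most polynomial in $Q$. A sharp additive bound has also been given, and the corresponding exponent has been identified for planar networks with regular fading. The lower bounds apply to every algorithm, so avoiding them requires a different formulation or further assumptions on the network.

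The results concern received power, the objective of [1], and make no claim about sum rate or typical placements. Three questions remain open: the case of superpolynomially many UEs, the factor $O(k^5h)$ between the bounds of Theorem 4, and a distributed method attaining Theorem 3(a).

## APPENDIX A: BASIC RELATIONS

The three lemmas below adapt known techniques.

- Lemma 1 is the usual vertex argument.
- Lemma 2 combines the nuclear-norm rank bound, as used in [9], with a truncation familiar from best $s$-term approximation [10, Ch. 2]. For single-antenna gains in $\{0,1\}$, it corresponds to the pair count of [11].
- Lemma 3 is a partial-coloring statement in the spirit of [8] and [12]. Related potential-function arguments appear in [13] and [14].

**Lemma 1.** *(a) Any $n$ links of a feasible design have value at most $\lceil n/L\rceil V_L$.*

*(b) In a feasible design, the links serving a set $\mathcal J$ of UEs have value at most $(1+(Q+I|\mathcal J|)/L)V_L$.*

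*Proof.* (a) Split the links into groups of at most $L$. Each group is a feasible design.

(b) Keep only these links, and optimize nonnegative multipliers of their powers. This is a bounded LP with $Q+(I-1)|\mathcal J|$ constraints besides nonnegativity, and the all-ones vector is feasible. An optimal vertex has at most that many positive entries. Apply (a). ∎

**Lemma 2.** *For any design and $t>0$, the sum $T=\sum_{q\in\mathcal Q'}\sum_i\min\{v_i^q,t\}$ satisfies*

$$T^2\le n_T|\mathcal Q'|\,t\,\big(T+D(\mathcal Q')\big).$$

*Proof.* Fix $q$, and scale its precoders down so that their values are $u_i=\min\{v_i^q,t\}$. Leakage does not increase. Put $T_q=\sum_iu_i$.

Let $\mathbf Y$ be the block matrix with $(j,i)$ block $\mathbf H_j^q\mathbf F_i^q$. Its rank is at most $n_T$. Let $\mathbf S$ be block diagonal with blocks $\mathbf H_i^q\mathbf F_i^q/\sqrt{u_i}$, taken as zero if $u_i=0$. Its spectral norm is at most one. Hence

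$$\frac{T_q}{\sqrt t}\le\sum_i\sqrt{u_i}=\operatorname{tr}(\mathbf S^H\mathbf Y)\le\|\mathbf Y\|_*\le\sqrt{n_T}\,\|\mathbf Y\|\le\sqrt{n_T\big(T_q+D(\{q\})\big)}.$$

Square, sum over $q\in\mathcal Q'$, and use $T^2\le|\mathcal Q'|\sum_qT_q^2$. ∎

**Lemma 3.** *Let the real matrix $\mathbf A$ have $n$ columns of Euclidean norm at most one. Let $\mathbf y^0\in[0,1]^n$ have sum at most $W$, and fix $r$ linear functionals. There is $\mathbf y\in[0,1]^n$ with at most $2W+2r+2$ nonzero entries that agrees with $\mathbf y^0$ on these functionals and satisfies $\|\mathbf A(\mathbf y-\mathbf y^0)\|_\infty\le2$.*

*Proof.* Consider the polytope of $\mathbf y\in[0,1]^n$ that satisfy the last inequality and agree with $\mathbf y^0$ on the functionals and on the coordinate sum. Let $\mathbf y$ maximize

$$f(\mathbf y)=2\|\mathbf y\|_2^2-\|\mathbf A(\mathbf y-\mathbf y^0)\|_2^2$$

over this polytope. Since $f(\mathbf y)\ge f(\mathbf y^0)\ge0$, it follows that $\|\mathbf A(\mathbf y-\mathbf y^0)\|_2^2\le2W$. So at most $W/2$ rows are tight, meaning that they attain absolute value two.

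Let $\mathcal F=\{e:0<y_e<1\}$. The Gram matrix of the columns in $\mathcal F$ has trace at most $|\mathcal F|$, so at least half of its eigenvalues are below two. Thus $f$ is strictly convex along a subspace of $\mathbb R^{\mathcal F}$ of dimension at least $|\mathcal F|/2$.

If $|\mathcal F|/2>W/2+r+1$, this subspace contains a nonzero direction annihilated by the tight rows, the functionals and the sum. Small steps in both senses along it are feasible, and one of them increases $f$, a contradiction. Hence $|\mathcal F|\le W+2r+2$. At most $W$ entries equal one. ∎

## APPENDIX B: PROOF OF THEOREM 1

(a) Write $D=D(\mathcal Q')$, and suppose that the loss $\Delta$ is positive. Apply Lemma 2 with $t$ equal to the $L'$th largest link value. Then $T=L't+\Delta$ and $L't\ge\beta T^2/(T+D)$. With $z=T+D$,

$$\Delta\le T-\frac{\beta T^2}{T+D}=(2\beta-1)D-(\beta-1)z-\frac{\beta D^2}{z}\le\Big(2\beta-1-2\sqrt{\beta(\beta-1)}\Big)D.$$

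The last expression is $\theta(\beta)D$. Since $D(\mathcal Q)\le I(I-1)$, (2) follows by pruning an optimal design.

(b) Choose any of the infinitely many $r\ge1$ with $m^r\equiv1\pmod{2m-1}$. Let the UEs be the points of $\mathbb F_m^r$ and the TPs its affine lines. The channel is one for an incident pair and zero otherwise, and $P^q=m$. Two points lie on exactly one line, so $Qm(m-1)=I(I-1)$, and unit power on every incidence is feasible.

Every link has value at most one, because it leaks its value to another point of the line. Hence $V^\star=Qm$, and $V_L=L$ for $L\le Qm$.

The number $2m-1$ divides $I-1$ and is coprime to $m(m-1)$, so it divides $Q$. For $L=Qm^2/(2m-1)$,

$$V^\star-V_L=\frac{I(I-1)}{2m-1}=\theta\Big(\frac{m^2}{2m-1}\Big)I(I-1).\qquad∎$$

## APPENDIX C: PROOF OF THEOREM 2

Write $U=V_L$, and fix an optimal design for (1). An active link $e$ has TP $q(e)$, UE $i(e)$ and precoder $\mathbf F_e$. Define

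$$a_{ej}=\|\mathbf H_j^{q(e)}\mathbf F_e\|^2,\qquad p_e=\|\mathbf F_e\|^2/P^{q(e)},\qquad x_e=\max\{p_e,\ \max_{j\in\mathcal I}a_{ej}\}.$$

*Step 1: Reassigning beams.* Consider the LP that maximizes $\sum_{e,j}a_{ej}z_{ej}$ over $z_{ej}\ge0$, subject to

$$\sum_ex_ez_{ej}\le1\ \ (j\in\mathcal I),\qquad\sum_{e:q(e)=q}\sum_jp_ez_{ej}\le1\ \ (q\in\mathcal Q),\qquad\sum_{e,j}x_ez_{ej}\le L.$$

The variable $z_{ej}$ represents serving UE $j$ from TP $q(e)$ with precoder $\sqrt{z_{ej}}\,\mathbf F_e$.

By the last constraint and $p_e\le x_e$, at most $L$ constraints in each of the first two families are tight. An optimal vertex therefore has at most $2L+1$ positive variables, and their columns are linearly independent. Columns with the same pair $(q(e),j)$ are supported on three rows, so at most three positive variables share a pair.

List the positive variables with equal pairs adjacent, and deal them cyclically into three groups. Each group has at most $\lceil(2L+1)/3\rceil\le L$ variables, on distinct links. It is a feasible design, since the first family of constraints bounds leakage and the second bounds power. The LP optimum is thus at most $3U$.

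By LP duality, there are $w_j,u_q,\tau\ge0$ with

$$a_{ej}\le(w_j+\tau)x_e+u_{q(e)}p_e\ \ \text{for all }e,j,\qquad\sum_jw_j+\sum_qu_q+L\tau\le3U.\tag{3}$$

In particular, $\tau\le3U/L\le1/4$.

*Step 2: Link weights.* Put $W=Q+6IU$ and

$$\omega_e=p_e+2u_{q(e)}p_e+2\sum_{j\ne i(e)}w_ja_{ej},\qquad c_e=\tau\omega_e+u_{q(e)}p_e.$$

Then $\omega_e>0$ and $c_e\le\omega_e$. Feasibility and (3) give

$$\sum_e\omega_e\le Q+2\sum_qu_q+2(I-1)\sum_jw_j\le W,\qquad\sum_ec_e\le3U(1+W/L).$$

Call UE $i$ *exceptional* if $w_i>1/4$ or $\sum_{e:i(e)=i}c_e>1+W/L$. There are at most $12U+3U=15U$ such UEs. There are also at most $W$ links with $\omega_e>1$. By Lemma 1, these links and the links of exceptional UEs together have value at most

$$\Big(2+\frac{Q+15IU+W}{L}\Big)U.\tag{4}$$

Let $\mathcal E$ be the set of remaining links. For $e\in\mathcal E$, it holds that $x_e\le\omega_e$. This is clear if $x_e=p_e$. Otherwise $x_e=a_{ej}$ for some $j$, and (3) gives one of the following, each of which implies the claim:

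- if $j=i(e)$, then $x_e\le x_e/2+u_{q(e)}p_e$;
- if $j\ne i(e)$, then $x_e\le w_ja_{ej}+x_e/4+u_{q(e)}p_e$.

With $a'_{ej}=\min\{a_{ej},w_j\omega_e\}$, it follows for $e\in\mathcal E$ that

$$a_{ej}\le a'_{ej}+c_e,\qquad\sum_{j\ne i(e)}(a'_{ej})^2\le\omega_e\sum_{j\ne i(e)}w_ja_{ej}\le\omega_e^2.\tag{5}$$

*Step 3: Sparsification.* Let $\mathbf A$ have one row for each ordered pair of distinct UEs. Its column $e\in\mathcal E$ has entry $a'_{ej}/\omega_e$ in row $(i(e),j)$ and zeros elsewhere. By (5), the columns have norm at most one.

A vector $\mathbf y$ describes the design on $\mathcal E$ in which the power of link $e$ is multiplied by $y_e/\omega_e$. Call $y_ec_e/\omega_e$ the *load* of link $e$. Apply Lemma 3 to $y_e^0=\omega_e$, preserving the following $Q+I+1$ functionals: the power of each TP, the total load of each UE, and the total value.

The resulting design has at most

$$2W+2(Q+I+1)+2\le n_0\triangleq4Q+4I+12IU$$

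links. Each load is at most one, and each UE has total load at most $1+W/L$. Moreover,

$$\sum_{e\in\mathcal E:\,i(e)=i}\frac{y_e}{\omega_e}a'_{ej}\le1+2=3\qquad(j\ne i).\tag{6}$$

*Step 4: Splitting.* List the surviving links UE by UE, each UE's links in order of decreasing load. Deal them cyclically into $g=1+\lceil n_0/L\rceil$ groups. Every group has at most $L$ links.

Fix a UE and a group. The first of that UE's loads in the group is at most one. Each later one is at most the average of the $g$ loads preceding it in the list, and these windows are disjoint. The UE's load in the group is therefore at most $1+(1+W/L)/g\le2$.

By (5) and (6), every leakage within a group is at most five. Dividing all powers by five makes each group feasible, so $\mathcal E$ has value at most $5gU\le(10+5n_0/L)U$. Adding (4) proves the theorem. ∎

## APPENDIX D: PROOF OF THEOREM 3

### A. Upper Bound

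If $\kappa=Q$, apply Lemma 1(a) to all $QI$ links. If $\kappa=I$, apply Lemma 1(b) to all UEs. Otherwise $\kappa=\max\{M^{1/2},(ML)^{1/3}\}\le I$, and so $M\le I\kappa$.

Write $U=V_L$. If $U\le\min\{L/12,\kappa\}$, Theorem 2 gives $V^\star/U\le101\Phi$, since $\kappa\ge1$.

In the remaining case, put $t=U/L$. An optimal design has fewer than $L$ links of value above $t$, and their total value is at most $U$. So $V^\star\le U+T$, with $T$ as in Lemma 2 for $\mathcal Q'=\mathcal Q$. That lemma gives $T^2\le Mt(T+I^2)$, and thus $T\le Mt+I\sqrt{Mt}$. Therefore

$$\frac{V^\star}{U}\le1+\frac ML+\frac IL\sqrt{\frac{ML}{U}}.$$

If $U>L/12$, the square root is at most $\sqrt{12M}\le4\kappa$. If $U>\kappa$, it is at most $\kappa$. In both cases $V^\star/U\le5\Phi$. ∎

### B. Lower Bound

First let every channel equal $\mathbf e_1\mathbf e_1^T$. With $P^q=1/Q$, one has $V^\star=1$ and $V_L\le L/Q$. With $P^q=I$, one has $V^\star\ge I$ and $V_L\le L$. Hence $\rho\ge\max\{1,Q/L,I/L\}$. It suffices to prove

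$$\rho\ge\frac{I\kappa}{320\,\delta L},\tag{7}$$

and only the case $\kappa\ge8$ remains.

The construction uses polynomial evaluation to keep overlaps small, as in [15]. Pairs of *guard* UEs are added so that a sparse design cannot compensate by raising its powers.

*Parameters.* Let $K\ge2$ be the power of two with $\kappa/8<K\le\kappa/4$. Let $s$ be the largest power of two not exceeding $\min\{K,n_T\lfloor Q/K\rfloor\}$. Put

$$r=\lceil8\delta\rceil,\qquad\gamma=\frac{s}{rK},\qquad n=I-2K\ge I/2.$$

Since $K^4\ge\kappa\ge\min\{I,\sqrt Q\}$, it holds that $K^r\ge\kappa^{2\delta}\ge I$.

*Antennas.* Let $\mathcal S$ be an $\mathbb F_2$-subspace of $\mathbb F_K$ with $s$ elements, and let $\pi$ be an $\mathbb F_2$-linear projection onto $\mathcal S$. Use $Ks$ antennas labeled $(x,c)\in\mathbb F_K\times\mathcal S$. For each $x$, place the $s$ antennas $(x,c)$ on $\lfloor Q/K\rfloor$ TPs reserved for that $x$. All other antennas have zero channels. Set $P^q=I$.

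*UEs.* Each UE uses only its first receive antenna.

- The $n$ ordinary UEs are distinct polynomials $f$ over $\mathbb F_K$ of degree at most $r$ with $f(0)=0$. For each $x$, UE $f$ hears antenna $(x,\pi(f(x)))$ with power gain $\gamma$.
- For each $b\in\mathbb F_K$, two guards with identical channels hear the antennas $(x,c)$ satisfying $\xi_x+c=b$, with unit gain. The shifts $\xi_x\in\mathbb F_K$ are chosen below.

All other gains are zero. Every UE hears at most one antenna of each TP, and every labeled antenna is heard by exactly one guard pair.

*Lower bound on $V^\star$.* Choose the shifts independently and uniformly. For fixed $f$, the $K$ labels $\xi_x+\pi(f(x))$ are independent and uniform. Their expected number of distinct values is $K(1-(1-1/K)^K)\ge K/2$. Fix shifts for which these numbers sum to at least $nK/2$ over the ordinary UEs.

For each $f$ and each distinct label, choose one $x$ giving that label. Serve $f$ from antenna $(x,\pi(f(x)))$ with unit power. The power limits hold, and the leakage from $f$ to any guard is at most one.

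For $f'\ne f$, the polynomial $f-f'$ is nonconstant and has degree at most $r$. It takes a value in $\ker\pi$ at no more than $rK/s$ points. The leakage from $f$ to $f'$ is thus at most $\gamma rK/s=1$. The design is feasible, and $V^\star\ge\gamma nK/2$.

*Upper bound on $V_L$.* Consider any feasible design, with arbitrary precoders. A link of positive value to an ordinary UE delivers its power through a single antenna. That antenna's guards hear no other antenna of the same TP, so their leakage cannot be canceled. The link therefore has value at most $\gamma$.

Each guard receives total power at most one, because its twin receives the same power as leakage. Hence

$$V_L\le\gamma L+\min\{L,2K\}.$$

If $s=K$, then $L=\gamma rL$. If $s<K$, then

$$K\ge2s>n_T\lfloor Q/K\rfloor\ge\frac{M}{2K}.$$

This gives $\kappa\ge4K>\sqrt M$, so $\kappa^3\le ML$. Consequently $2K^2/s<8K^3/M\le L$, which is the inequality $2K\le\gamma rL$.

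In both cases $V_L\le\gamma(1+r)L\le10\delta\gamma L$. Therefore $\rho\ge nK/(20\delta L)$, which implies (7). ∎

## APPENDIX E: PROOF OF THEOREM 4

### A. Upper Bound

Fix an optimal design. Let $r_q$ be the distance from TP $q$ to its $k$th nearest UE, and put $\tilde d(q,j)=\max\{d(q,j),r_q\}$. Note that $|r_q-r_{q'}|\le d(q,q')$.

At least $k$ UEs lie within $d(q,j)+r_q\le2\tilde d(q,j)$ of UE $j$. So every member of $\mathcal N_j$ lies within $3\tilde d(q,j)$ of TP $q$. Assumption 2 and the leakage constraints give, for all $i$ and $j$,

$$\sum_q\|\mathbf F_i^q\|^2\,\tilde d(q,j)^{-\eta}\le3^\eta\sum_{l\in\mathcal N_j\setminus\{i\}}\sum_q\|\mathbf H_l^q\mathbf F_i^q\|^2\le3^\eta k.\tag{8}$$

Put $K=L^{2/(\eta+2)}$ and $m=\lceil\sqrt K\rceil$. For each UE $i$ and each $R\in\{1,2,4,\dots,2^{h-1}\}$, partition the square of side $4R$ centered at $i$ into $36m^2$ equal squares. Each has diameter at most $R/m$.

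A *bundle* consists of the active links $(q,i)$ with $R\le d(q,i)<2R$ whose TPs lie in one small square. There are at most $36m^2hI$ bundles. A bundle is *weak* if one of its TPs, $q_0$, has $r_{q_0}\le2R/m$. Otherwise it is *strong*.

*Weak bundles.* Let $j$ be a UE nearest to $q_0$. Every TP $q$ of the bundle has $\tilde d(q,j)\le3R/m$. By (8), the bundle's transmit power is at most $9^\eta k(R/m)^\eta$, so its value is at most $9^\eta km^{-\eta}$.

*Strong bundles.* Choose a TP $q_0$ in each strong bundle. Call UE $j$ *close* to the bundle if $d(q_0,j)<r_{q_0}$. At most $k-1$ UEs are close. Any other UE $j$ has $d(q_0,j)\ge r_{q_0}>2R/m$. For such a UE and any TPs $q,q'$ of the bundle,

$$d(q,j)\ge\tfrac12d(q_0,j)\ge\tfrac13\tilde d(q',j).\tag{9}$$

Maximize the total value of the strong bundles over nonnegative power multipliers, without increasing any of the following:

- the power that each TP spends on these links;
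- the transmit power of each bundle;
- the power that each bundle delivers to each UE close to it.

An optimal vertex loses no value and has at most $Q+36khm^2I$ links.

Consider its leakage from UE $i$ to UE $j\ne i$. The bundles to which $j$ is close contribute at most one. By (9), $\mathbf G_j^{qH}\mathbf G_j^q\preceq\mathbf I$ and the bundle power constraints, the others contribute at most $3^\eta$ times the left side of (8). Dividing all powers by $1+9^\eta k$ therefore gives a feasible design.

Adding the weak bundles and using Lemma 1(a),

$$V^\star\le(1+9^\eta k)\Big(1+\frac{Q+36khm^2I}{L}\Big)V_L+36\cdot9^\eta khI\,m^{2-\eta}.$$

Here $m^2\le4K$ and $m^{2-\eta}\le K^2/L$. If $V_L>K/12$, this yields

$$V^\star\le C_\eta k^2h\Big(1+\frac{Q+IK}{L}\Big)V_L.$$

If $0<V_L\le K/12$, the same bound follows from Theorem 2, because $K\le L$. If $V_L=0$, then $V^\star=0$. Finally, Lemma 1(a) gives the bound with $Q$ in place of $K$. ∎

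### B. Lower Bound

UEs are placed at distinct *sites*, each holding at least $k$ UEs. Then $\mathcal N_j$ lies within the site of $j$. Assumption 2 has two consequences:

1. For every TP $q$, site and precoder $\mathbf F$, the sum of $\|\mathbf G_l^q\mathbf F\|^2$ over some $k$ UEs $l$ of the site is at least $\|\mathbf F\|^2$.
2. In a feasible design, each UE $i$ receives total power at most $k$. Indeed, that power is at most the total leakage from its signal to $\mathcal N_i\setminus\{i\}$.

First put all UEs at one site, at distance one from every TP, with $P^q=1/Q$. The leakage constraints then hold automatically. Each TP can deliver $1/(kQ)$ to some UE, and no link has value above $1/Q$. Hence $V^\star/V_L\ge\max\{1,Q/(kL)\}$.

Put $K'=\min\{Q,K\}$ and $n=\lfloor I/k\rfloor\ge I/(2k)$. Since $\eta>2$, it holds that $L\ge K^2$. If $K'>n/2$, then $IK'/L\le I/K'<4k$, and the first network suffices.

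Otherwise let $m=\lfloor\sqrt{K'}\rfloor$, and build a second network.

- Place $m^2$ TPs at the points $(3a,3b)$, for integers $0\le a,b<m$, with $P^q=I$. Any other TPs are at the origin with zero power.
- Place a guard site with exactly $k$ UEs at each point $(3a+1,3b)$.
- Place the remaining UEs at $n-m^2\ge I/(4k)$ remote sites on the segment $\{-m\}\times[0,1]$.

All TP–UE distances lie in $[1,5m)$, and those of remote UEs are at least $m$.

Let $Z=\sum_{(a,b)\in\mathbb Z^2}\|(3a+1,3b)\|_2^{-\eta}$. Then $1\le Z<\infty$, since $\eta>2$. Serve every remote UE from each of the $m^2$ TPs with power $1/Z$. The leakage to a guard is at most one, and the leakage to a remote UE is at most $m^{2-\eta}/Z\le1$. By the first consequence,

$$V^\star\ge\frac{I}{4k}\cdot\frac{m^2(5m)^{-\eta}}{Z}.$$

In any feasible design, a link to a remote UE has transmit power at most $k$. This follows from the first consequence, applied to the guard site at distance one from its TP. The link's value is thus at most $km^{-\eta}$. By the second consequence, the guards receive at most $k^2m^2$ in total. Since $m^{\eta+2}\le L$,

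$$V_L\le kLm^{-\eta}+k^2m^2\le2k^2Lm^{-\eta}.$$

As $m^2\ge K'/4$, it follows that

$$\frac{V^\star}{V_L}\ge\frac{IK'}{32\cdot5^\eta Z\,k^3L}.$$

Choose whichever of the two networks has the larger lower bound. This choice does not depend on the fading. ∎

## APPENDIX F: PROOF OF PROPOSITION 1

The following bounds are used [16, Theorem II.13]. For an $a\times b$ matrix with independent real standard Gaussian entries, the event $\sigma_{\max}>\sqrt a+\sqrt b+t$ has probability at most $e^{-t^2/2}$. If $a\ge b$, so does the event $\sigma_{\min}<\sqrt a-\sqrt b-t$.

Apply the first bound to the real and imaginary parts of each fading matrix. Outside $2QI$ such events, every fading matrix has spectral norm at most

$$\lambda=\sqrt2\,(\sqrt{n_R}+\sqrt{n_T}+t).$$

For each $q$, $j$ and $i\in\mathcal N_j$, stack the matrices $\mathbf G_l^q$, $l\in\mathcal N_j\setminus\{i\}$, into $\mathbf G$. Since $\|\mathbf G\mathbf z\|_2\ge\|\operatorname{Re}(\mathbf G\mathbf z)\|_2$, the second bound can be applied to $\sqrt2\,[\operatorname{Re}\mathbf G,\ -\operatorname{Im}\mathbf G]$. Outside $QIk$ further events,

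$$\sigma_{\min}(\mathbf G)\ge\frac{\sqrt{(k-1)n_R}-\sqrt{2n_T}-t}{\sqrt2}\ge\lambda,$$

where the last step uses $\sqrt{k-1}\ge6\sqrt{n_T}+3t$. For $i\notin\mathcal N_j$, the sum in Assumption 2 only gains a term.

The total failure probability is at most $2QI^2e^{-t^2/2}=\varepsilon$. Dividing the fading matrices by $\lambda$ and multiplying the power limits by $\lambda^2$ gives Assumption 2, and leaves $V^\star$ and $V_L$ unchanged. ∎
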